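# Tight or Tractable: Sharp Computational Thresholds for Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Random parity constraints turn a variational lower bound into a tight estimate of the partition function, provided that the projected problem can be solved. Much work has looked for parity ensembles that keep this problem easy. We determine what the best ensemble can do when the solver may sample and maximize the unprojected model exactly, under any unary potentials. For a model on $n$ bits with entropy $\rho n$, the solutions of $m$ random constraints disappear at $m=\rho n$, but efficient computation has two other sharp thresholds. A solution can be found up to $m/n=\rho+(1-\rho)\ln(1-\rho)$, and a planted configuration can be recovered from $m/n=\rho-\rho\ln\rho$ on. Past these thresholds, every ensemble requires exponentially many oracle calls on some model. The second threshold holds even for nonlinear hash functions. We also show that, in this oracle model, every polynomial-time parity scheme misses some partition function by a factor $2^{\Omega(n/\log n)}$, whatever its matrices and optimizer. Finally, we give a nonlinear projection that moves the first threshold all the way to $\rho$.

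## 1 Introduction

Hashing reduces counting to optimization. A model is restricted to the solutions of random parity constraints, and its partition function is estimated from what survives [1, 2]. Hsu, Achim and Ermon [3] combined this idea with variational inference. They proved that the best mean field bound on a projected model, suitably rescaled, is within a factor $O(n)$ of the partition function.

Their guarantee needs the global optimum of the projected problem, and parity constraints are hard on solvers. This difficulty has driven a long search for better matrices, including low-density constraints [4, 5, 6] and constraints drawn from error-correcting codes [7]. These works show that various ensembles are statistically adequate. They do not settle the computational question behind the search: is there an ensemble that gives tight bounds and keeps easy models easy?

We answer this question for all ensembles at once, taking "easy" to mean that an oracle performs exact inference in the unprojected model. For parity constraints the answer is no, and we find the exact price. Put

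$$
\alpha(\rho)=\rho+(1-\rho)\ln(1-\rho),\qquad \beta(\rho)=\rho-\rho\ln\rho ,
$$

so that $\alpha(\rho)<\rho<\beta(\rho)$ for $0<\rho<1$. On models with entropy $\rho n$, the best ensemble can be solved efficiently with up to $\alpha(\rho)n$ constraints. It can isolate a given configuration and recover it efficiently with $\beta(\rho)n$ constraints or more. Neither constant can be improved. The second result is also a theorem about compression. An encoder that does not know the source needs $H(1+\ln(n/H))$ bits, to first order, for a source of entropy $H=\rho n$ to be decoded efficiently. We then show that the first barrier is caused by linearity, and construct a random projection that avoids it.

Our lower bounds are unconditional bounds on oracle calls. They concern projections drawn without looking at the model, as in [3]. The oracle already makes the partition function easy to estimate, so all the hardness we exhibit is created by the projection.

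## 2 Preliminaries

A model is a weight function $w:\{0,1\}^n\to[0,\infty)$ with partition function $Z=\sum_x w(x)>0$ and distribution $p=w/Z$. A set $S$ is identified with the model $w=\mathbf 1_S$. We write $\log$ for the binary logarithm and do linear algebra over $\mathbb F_2$. For a set $K$ of coordinates, $x_K$ is the restriction of $x$ and $A_K$ is the corresponding set of columns of $A$.

### 2.1 Random Projections and Variational Bounds

A *projection* restricts $w$ to $\{x:h(x)=b\}$, where $h$ is a hash function and $b\in\{0,1\}^m$. It is a *parity projection* if $h(x)=Ax$. An *ensemble* is a distribution of $h$ that does not depend on the model. Solvers see $b$ and all the random choices that produced $h$.

Let $Z(h,b)$ be the weight that survives. If $b$ is uniform, then $\mathbb E Z(h,b)\le 2^{-m}Z$. Every distribution $q$ supported on $\{h=b\}$ satisfies

$$
V(q):=2^{\mathbb E_q\log w+H(q)}\le Z(h,b),
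$$

so $2^mV(q)$ is a lower bound on $Z$ in expectation. The mean field family of [3] row-reduces $A$, makes the free bits independent, and solves for the remaining bits. The support of such a $q$ is an affine subspace.

We study two tasks.

* **Search.** The target $b$ is uniform. Output some $x$ with $w(x)>0$ and $h(x)=b$. Finding any $q$ with $V(q)>0$ is at least this hard.
* **Recovery.** The target is $b=h(x)$. Output $x$. When the projection isolates $x$, this is the task of computing the I-projection of the projected model.

With unlimited computation, both tasks have threshold $\rho$. Indeed, let $|S|=2^{\rho n}$ and let $A$ be uniform. Search has a solution with probability at least $1-2^{m-\rho n}$. A given $x\in S$ is isolated with probability at least $1-2^{\rho n-m}$.

### 2.2 Inference Oracles

A *query* consists of unary potentials $u_i:\{0,1\}\to[0,\infty)$ and a choice of mode. In sampling mode, the oracle returns an exact sample from the distribution proportional to $w(x)\prod_i u_i(x_i)$. In MAP mode, it returns the lexicographically first maximizer. It returns $\bot$ if all these weights vanish.

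Zero potentials pin variables, so the oracle can condition on evidence and estimate conditional marginals. Our algorithms only sample under pinning. Our lower bounds allow all queries and unlimited computation between them.

## 3 Combining Random Projections with Exact Inference

Here is the intuition for the two constants. Reveal the bits of a sample in random order, and let $e(t)$ be the conditional entropy of the next bit after a fraction $t$ has been revealed. This curve is nonincreasing, is at most $1$, and has area $\rho$. Hence

$$
\Big(\frac{\rho-t}{1-t}\Big)_+\le e(t)\le \min\Big\{1,\frac{\rho}{t}\Big\}.
$$

The two envelopes have areas $\alpha(\rho)$ and $\beta(\rho)$. A sequential solver needs the constraints to arrive at a rate below $e(t)$ for search and above $e(t)$ for recovery. An ensemble does not know $e$, so it must follow an envelope. Our lower bounds show that no other kind of solver does better.

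### 3.1 Provably Sharp Thresholds

In Theorems 1 and 3, $\rho\in(0,1)$ and $\varepsilon>0$ are fixed and $n$ is sufficiently large. All constants may depend on $\rho$ and $\varepsilon$.

**Theorem 1 (search).**

(a) *If $m\le(\alpha(\rho)-\varepsilon)n$, there are a parity ensemble with $O(\log n)$ ones per row and a polynomial-time algorithm that solves search with probability $1-O(1/n)$ on every model with $\max_x p(x)\le2^{-\rho n}$. The law of the output is within $O(1/n)$ of $p$ in total variation.*

(b) *There is $c>0$ with the following property. If $m\ge(\alpha(\rho)+\varepsilon)n$, then for every parity ensemble and every algorithm making at most $2^{cn}$ queries, there is a set $S$ with $|S|\ge2^{\rho n}$ on which search fails with probability at least $c$.*

*Proof.* See Appendix.

An estimator may tolerate many failures, so we also determine the effect of a lower success probability. Here the number $m$ of rows may be random.

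**Theorem 2 (search with success probability $2^{-k}$).** *There are absolute constants $C,c>0$ such that the following hold.*

(a) *For each fixed integer $k\ge1$ and all large $n$, there are a parity ensemble and a polynomial-time algorithm such that, on every set $S$, with probability at least $2^{-k}$, search succeeds and $m\ge\log|S|-Cn/k$.*

(b) *Let $1\le k\le cn^{1/5}$ be an integer. For every parity ensemble and every algorithm making at most $2^{cn/k^3}$ queries, there is a nonempty set $S$ such that*

$$
\Pr\Big[\text{search succeeds and } m\ge\log|S|-\frac{n}{300k}\Big]\le2^{-k}.
$$

*Moreover, $S$ contains no affine subspace of dimension greater than $12k$.*

A *parity scheme* draws projections $(A^1,b^1),\dots,(A^L,b^L)$ from any joint law that is independent of the model, with each $b^t$ uniform given $A^t$. It uses the oracle to find a mean field distribution $q^t$ for each projection, and reports a number no larger than $\max_t2^{m_t}V(q^t)$. This includes the mean and median estimators of [3], with any matrices and any optimizer.

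**Corollary 1.** *For every parity scheme with polynomially many projections and queries, there is a set on which, with probability at least $15/16$, it reports at most $Z\,2^{-\Omega(n/\log n)}$. There is $c'>0$ such that with up to $2^{c'n^{1/5}}$ projections and queries, the same holds with $Z\,2^{-\Omega(n^{4/5})}$.*

Thus no choice of matrices makes the factor $O(n)$ of [3] efficiently attainable in this model. We next turn to recovery, where the lower bound does not need linearity.

**Theorem 3 (recovery).**

(a) *If $m\ge(\beta(\rho)+\varepsilon)n$, there are a parity ensemble with $O(\log n)$ ones per row and a polynomial-time algorithm with the following property. For every model and every $x$ with $p(x)\ge2^{-\rho n}$, the algorithm recovers $x$ from $Ax$ with probability $1-O(1/n)$.*

(b) *There is $c>0$ with the following property. If $m\le(\beta(\rho)-\varepsilon)n$, then for every ensemble of arbitrary functions $h:\{0,1\}^n\to\{0,1\}^m$ and every algorithm making at most $2^{cn}$ queries, there is a set $S$ with $|S|\le2^{\rho n}$ on which recovery of a uniform $x\in S$ fails with probability at least $c$.*

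The closest earlier result that we know is the universal compressor of Bauwens and Zimand [8]. It is efficient and essentially reaches rate $\rho$, but its decompressor is not efficient. Theorem 3 gives the exact rate when the decoder must be efficient too. In another direction, Dedić, Itkis, Reyzin and Russell [9] proved exponential lower bounds for steganography with a black-box sampler. Their sampler cannot be conditioned on arbitrary coordinates or tilted by potentials.

### 3.2 Why Randomly Projected Problems Are Hard

The hard models are products of random sets. Fix an integer $r$, put $N=n/r$, and assign each coordinate independently and uniformly to one of $r$ parts $B_1,\dots,B_r$. Given a *profile* $\tau\in[0,1]^r$, let $S_j$ contain each string in $\{0,1\}^{B_j}$ independently with probability

$$
\theta_j=2^{-(1-\tau_j)|B_j|}.
$$

The *block model* is $S=S_1\times\dots\times S_r$.

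A matrix also has a profile:

$$
a_l(A)=\frac1N\,\mathbb E\big[\operatorname{rank}A_{B_1\cup\dots\cup B_l}-\operatorname{rank}A_{B_1\cup\dots\cup B_{l-1}}\big].
$$

Rank is submodular and the parts are exchangeable, so $a_1\ge\dots\ge a_r$. Also $N\sum_l a_l=\operatorname{rank}A$. The lower bounds for search rest on the following result.

**Theorem 4.** *Let $\tau_1\ge\dots\ge\tau_r$, $\eta>0$ and $\Delta=\eta N/4\ge1$. Suppose that $a_l(A)>\tau_l+\eta$ for some $l$. Then, for every $b$, an algorithm making $T$ queries to the block model finds $x\in S$ with $Ax=b$ with probability at most*

$$
2^{r+2}e^{-2\Delta^2/n}+2r(T+2)^r2^{-\Delta}.
$$

Existence of a solution depends on the areas under the two profiles. Finding one requires one profile to lie below the other at every point. Such curve matching, and the identity between area and rank, are familiar from the EXIT analysis of iterative decoders [10]. Theorem 4 makes the matching condition necessary for every oracle algorithm.

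## 4 Algorithm: Sequential Inference with Random Projections

Our parity ensembles put the coordinates in a uniformly random order $\pi$ and cut them into consecutive blocks of length $\kappa=\Theta(\log n)$. Let $P_s$ be the first $s$ coordinates, and let $I_s$ be the block that starts right after them. This block receives its own uniformly random $m_s\times\kappa$ matrix $A_s$, with target $b_s$. Solving the blocks in turn follows the idea of multistage decoding [11]. The numbers $m_s$ are specified in the Appendix.

**Algorithm 1 (search).**

1. For each block in order, draw $n2^{m_s}$ samples from $p$ conditioned on the bits fixed so far.
2. Fix the block to its value in the first sample with $A_sx_{I_s}=b_s$. Fail if there is none.
3. After the last block, complete the configuration with one more conditional sample.

**Algorithm 2 (recovery).** This algorithm has parameters $\gamma$ and $D_s$. The first $\lceil\rho n\rceil$ bits, and the fewer than $\kappa$ bits left over at the end, are read from identity rows. For each block $I_s$ in between:

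1. For every $u<s$, generate $n2^{D_s}$ candidates for $x_{I_s}$. Each bit of a candidate is copied from a separate sample of $p(\cdot\mid x_{P_u})$ and flipped with probability $\gamma$.
2. Fix the block to the first candidate that satisfies its parity constraints.

For search, we can do better by letting the configuration itself decide where the constraints apply. Put $d=\lceil3\log n\rceil$, $\kappa=\lceil10\varepsilon^{-1}\log n\rceil$ and $m=J\kappa$. Let $g_1,\dots,g_J$ be independent hash functions from prefixes to $\{0,1\}^{d+\kappa}$, each with uniform and pairwise independent values. Random affine maps of the padded prefix $v10\cdots0$ will do.

A prefix is *$j$-marked* if the first $d$ bits of its $g_j$-value are zero. The other $\kappa$ bits are its *payload*. Given $x$, let $v_0$ be empty, and let $v_j$ be the shortest $j$-marked prefix of $x$ that is longer than $v_{j-1}$. The *checkpoint hash* $h(x)$ concatenates the payloads of $v_1,\dots,v_J$. If some $v_j$ does not exist, then $x$ matches no target.

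**Theorem 5.** *Fix $\varepsilon>0$, and let $m\le n$ be a multiple of $\kappa$. There is a polynomial-time algorithm for the checkpoint ensemble such that, for every model, every $b$, and every $\mathcal X\subseteq\{x:p(x)<2^{-(1+\varepsilon)m}\}$, its output $\hat x$ satisfies*

$$
\Pr[\hat x\in\mathcal X\text{ and }h(\hat x)=b]\ge p(\mathcal X)-O(1/n).
$$

In particular, search succeeds with probability $1-O(1/n)$ on every set with $\log|S|>(1+\varepsilon)m$. By Theorem 2(b) with $k=1$, parity ensembles cannot do this for small $\varepsilon$, even with probability slightly above $1/2$.

The algorithm is as follows. Rejection sampling against a hash comes from steganography [12]. Cutting a string after a given amount of entropy is used in the watermarks of Christ, Gunn and Zamir [13].

**Algorithm 3 (checkpoint search).** Put $\theta=2^{-d-\kappa}$. For $j=1,\dots,J$:

1. Draw $M=n^3/\theta$ *pilot* samples from $p(\cdot\mid v_{j-1})$. An *exit* is a string that is not a prefix of any pilot, but becomes one when its last bit is removed, and that extends $v_{j-1}$.
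2. Draw $n/\theta$ further samples. Each one either equals a pilot or passes through exactly one exit.
3. Let $v_j$ be the first of these exits that is $j$-marked, has the $j$-th piece of $b$ as its payload, and has no shorter $j$-marked prefix longer than $v_{j-1}$. Fail if there is none.

Output a sample from $p(\cdot\mid v_J)$.

## 5 Examples

Our results are theoretical, and we report no experiments. The table shows the width of the hard window.

| Entropy per bit $\rho$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Search threshold $\alpha(\rho)$ | 0.005 | 0.034 | 0.153 | 0.403 | 0.670 |
| Recovery threshold $\beta(\rho)$ | 0.330 | 0.597 | 0.847 | 0.966 | 0.995 |

### 5.1 Dense Parity Constraints

The uniform matrices of [3] fall far short of $\alpha$. Suppose that $m\ge\mu n$ for a fixed $\mu>0$, and take $r>2/\mu$. The columns in $B_1$ then have nearly full rank, so $\mathbb E_A\,a_1(A)=1-o(1)$. Since $a_1\le1$, we have $a_1(A)>1-\varepsilon/4$ with probability $1-o(1)$.

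Apply Theorem 4 with $\tau_j=1-\varepsilon/2$ and $\eta=\varepsilon/4$. Search then needs exponentially many queries, even on sets of size $2^{(1-\varepsilon)n}$. The same argument applies to any sparse ensemble with $a_1(A)$ close to $1$.

### 5.2 Weighted Models

Theorem 5 gives partition function bounds for arbitrary weights. Under $p$, we have $-\log p(x)\le(1+\varepsilon)n$ except with probability $2^{-\varepsilon n}$. So $-\log p(x)$ lies in some interval of length $\varepsilon n$ in this range with probability $\Omega(\varepsilon)$.

Choose the largest multiple $m$ of $\kappa$ for which $(1+\varepsilon)m$ is below this interval, or $m=0$ if there is none. With probability $\Omega(\varepsilon)$, Algorithm 3 finds $\hat x$ with $2^mw(\hat x)\ge Z\,2^{-2\varepsilon n-\kappa}$. For uniform $b$, the expectation of this estimator, counted as zero on failure, is at most $Z$.

## 6 Conclusions

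Parity projections are statistically tight at $m=\rho n$, but no ensemble is tractable there for all models with an inference oracle. The best ensembles are tractable up to $\alpha(\rho)n$ constraints for search and from $\beta(\rho)n$ constraints for recovery. Nonlinear projections close the first gap and cannot narrow the second.

Our hard models have exponentially large factors, and proving the same thresholds for explicit models under a standard assumption remains open. The lower bounds also do not apply to methods that use the structure of the model, such as the variational relaxation for attractive models of Liu and Yin [14].

## A Appendix: Proofs

### A.1 Lower Bounds

On a product model, a query splits into $r$ *subqueries*, one for each part. We answer them in order and reveal every answer, which only helps the algorithm.

A subquery assigns weights $u(y)$ to the strings of its part. Among the $y\in S_j$ with $u(y)>0$, it returns the first maximizer of $u(y)$ in MAP mode and the maximizer of $u(y)/E_y$ in sampling mode. Here the $E_y$ are fresh independent exponential variables. Once these variables and the algorithm's coins are fixed, the following holds.

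> **(D)** Deleting a string from $S_j$ does not change the run before the first time that string would be returned.

We append one query that pins all bits to the algorithm's output. If the output $x$ is in $S$, then every $x_{B_j}$ is returned by some subquery.

We also use a size estimate. Suppose that $\big||B_j|-N\big|\le\Delta$ for all $j$. By Chebyshev's inequality, $|S_j|\ge2^{\tau_j|B_j|-1}$ except with probability $4\cdot2^{-\tau_j|B_j|}$. If this holds for all $j$, then

$$
\log|S|\ge N\sum_j\tau_j-r(\Delta+1).\tag{1}
$$

**Proof of Theorem 4.** For $O\subseteq[r]$, put $B_O=\bigcup_{j\in O}B_j$. Reassigning one coordinate changes $\operatorname{rank}A_{B_O}$ by at most one. By McDiarmid's inequality, except with probability $2^{r+2}e^{-2\Delta^2/n}$, all these ranks are within $\Delta$ of their means and all $|B_j|\le N+\Delta$. Fix such a partition.

Consider the $t$-th subquery, and suppose that it concerns part $j$. Choose a set $O\not\ni j$ of *open* parts. For each part $i\notin O\cup\{j\}$, choose a string $y_i$ that has already been returned for that part. These choices define

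$$
W=\Big\{y\in\{0,1\}^{B_j}:\ b+A_{B_j}y+\sum_{i\notin O\cup\{j\}}A_{B_i}y_i\in\operatorname{span}A_{B_O}\Big\}.
$$

There are at most $(T+2)^{r-1}$ choices. Each $W$ is empty or is an affine subspace of codimension

$$
\operatorname{rank}A_{B_{O\cup\{j\}}}-\operatorname{rank}A_{B_O}.
$$

Call $W$ *thin* if $\theta_j|W|\le2^{-\Delta}$, and let $U_t$ be the union of the thin sets $W$. The set $U_t$ is determined by the run before subquery $t$.

*A new string is unlikely to lie in $U_t$.* If $\theta_j>1/2$, then $U_t$ is empty. Otherwise, fix $y$ and let $\mathcal E$ be the event that $y\in U_t$ in the run with $y$ deleted from $S_j$. This event is independent of whether $y\in S_j$. By (D), the probability that $y$ is first returned at time $t$ and lies in $U_t$ is at most

$$
\theta_j\Pr[\mathcal E]=\frac{\theta_j}{1-\theta_j}\Pr[\mathcal E,\ y\notin S_j]\le2\theta_j\Pr[y\in U_t].
$$

Summing over $y$ gives at most $2\theta_j\mathbb E|U_t|\le2(T+2)^{r-1}2^{-\Delta}$. Summing over the at most $r(T+1)$ subqueries gives the second term of the theorem.

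*Success forces such a string.* Suppose that the output $x\in S$ satisfies $Ax=b$. Order the parts by the time at which $x_{B_j}$ is first returned. Among the last $l$ parts in this order, some part has index $j\ge l$. Let $O$ be the set of parts after it, so that $|O|\le l-1$. Choose $y_i=x_{B_i}$ for the parts before it.

The resulting $W$ contains $x_{B_j}$. Its codimension is at least

$$
Na_{|O|+1}-2\Delta\ \ge\ Na_l-2\Delta\ >\ N\tau_j+2\Delta\ \ge\ \tau_j|B_j|+\Delta .
$$

Hence $W$ is thin, and $x_{B_j}\in U_t$ at the time $t$ when it is first returned. ∎

**Proof of Theorem 1(b).** For $1\le l\le r$, put $\phi_l=(l-1)/r$ and

$$
t_l=\max\Big\{\gamma,\ \frac{\rho+\gamma-\phi_l}{1-\phi_l}\Big\}.
$$

Since $\int_0^\rho\frac{\rho-\phi}{1-\phi}\,d\phi=\alpha(\rho)$, we can fix $0<\gamma<1-\rho$ and $r\ge2$ such that

$$
\gamma+\frac1r\sum_lt_l<\alpha(\rho)+\varepsilon .
$$

Choose $l$ uniformly. Use the block model whose profile has $l-1$ ones followed by copies of $t_l$. The mean of this profile is at least $\rho+\gamma$. So (1), with $\Delta=n^{2/3}$, gives $|S|\ge2^{\rho n}$ with probability $1-o(1)$.

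If $\operatorname{rank}A<m$, then $Ax=b$ has no solution with probability at least $1/2$. Otherwise $\frac1r\sum_la_l(A)\ge\alpha(\rho)+\varepsilon$, so $a_l(A)>t_l+\gamma$ for some $l$. For this $l$, Theorem 4 with $\eta=\gamma$ bounds the success probability by $o(1)$, provided that $c<\gamma/(8r^2)$.

The overall failure probability is therefore at least $1/r-o(1)$. By averaging, some $S$ with $|S|\ge2^{\rho n}$ has failure probability at least $1/(2r)>c$. ∎

**Proof of Theorem 2(b).** Put $r=3k$, $\eta=1/(200r)$ and $\Delta=\eta N/4=N/(800r)$. Draw $z\in\{0,1\}^r$ uniformly and use the profile

$$
\tau_j(z)=\frac34-\frac{j-z_j}{2r}.
$$

It is nonincreasing and takes values in $[1/4,3/4]$.

There are at most $2^{6|B_j|}$ affine subspaces of dimension five in $\{0,1\}^{B_j}$. Each lies in $S_j$ with probability at most $2^{-8|B_j|}$. If none lies in any $S_j$, then every affine subspace of $S$ has dimension at most $4r=12k$. For small enough $c$, this conclusion, (1), and nonemptiness of $S$ hold together with probability at least $0.99$. Call this event $\mathcal A$.

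Fix $A$, and call $z$ *compatible* if $\sum_j|\tau_j(z)-a_j(A)|\le1/40$. Two compatible vectors differ in at most $r/10$ positions. By Hoeffding's inequality, $z$ is compatible with probability at most

$$
e^{-0.32r}\le0.77\cdot2^{-k}.
$$

Now let $z$ be incompatible. If some $a_j>\tau_j+\eta$, then Theorem 4 applies. Otherwise

$$
\sum_j(\tau_j-a_j)>\frac1{40}-2r\eta=\frac3{200}.
$$

In that case, (1) and $m\ge\log|S|-N/100$ imply

$$
m-\operatorname{rank}A>\frac N{200}-r(\Delta+1)\ge\frac N{400},
$$

so $b$ lies in the column space of $A$ with probability at most $2^{-N/400}$.

We have $\Delta=n/(7200k^2)$, $k\le cn^{1/5}$ and $T\le2^{cn/k^3}$. For small enough $c$, the bounds in both cases are therefore at most $0.1\cdot2^{-k}$. Since $N/100=n/(300k)$, the event in the theorem occurs together with $\mathcal A$ with probability at most $0.87\cdot2^{-k}$. Averaging over the sets $S$ in $\mathcal A$ finishes the proof. ∎

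**Proof of Corollary 1.** Take $k\ge\log L+4$ in the range of Theorem 2(b). Form an ensemble by choosing $t$ uniformly and using $(A^t,b^t)$. A search algorithm can simulate the whole scheme and output a point in the support of $q^t$.

Let $S$ be the set given by Theorem 2(b). Except with probability $L2^{-k}\le1/16$, every $t$ with $V(q^t)>0$ has $m_t<\log|S|-n/(300k)$. For such a $t$, the support of $q^t$ is an affine subspace of $S$, so $V(q^t)\le2^{12k}$. The reported number is then at most $Z\,2^{-n/(300k)+12k}$. Take $k=\Theta(\log n)$ for the first claim and $k=\lfloor cn^{1/5}\rfloor$ for the second. ∎

**Proof of Theorem 3(b).** For $0\le l<r$, put

$$
t_l=\min\Big\{1,\ \frac{\rho-\gamma}{1-l/r}\Big\}.
$$

Since $\int_0^1\min\{1,\rho/\phi\}\,d\phi=\beta(\rho)$, we can fix $0<\gamma<\rho$ and $r$ such that $\frac1r\sum_lt_l>\beta(\rho)-\varepsilon+3\gamma$. Put $\Delta=\gamma N/4$ and $c=\gamma/(8r)$. Suppose that an algorithm with $T\le2^{cn}$ queries fails with probability less than $c$ on every set of size at most $2^{\rho n}$.

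Draw $h$, the partition, and a uniform $x\in\{0,1\}^n$ independently. Define

$$
\psi(K)=\log\big|\{x':h(x')=h(x),\ x'_K=x_K\}\big|\in[0,n].
$$

For fixed $h$, $K$ and $B$, the difference $\psi(K)-\psi(K\cup B)$ is the negative logarithm of the conditional probability of $x_B$ given $h(x)$ and $x_K$.

*The experiment.* Fix $l$ and put $K=B_1\cup\dots\cup B_l$. For $j\le l$, let $S_j=\{x_{B_j}\}$. For $j>l$, let $S_j=S_j'\cup\{x_{B_j}\}$, where $S'_j$ contains each string independently with probability $2^{-(1-t_l)|B_j|}$.

Given the partition and $S=\prod_jS_j$, the point $x$ is uniform on $S$. By Markov's inequality and concentration of the part sizes, $|S|\le2^{\rho n}$ with probability $1-o(1)$. So recovery succeeds with probability at least $1-c-o(1)$. For $j>l$, write

$$
\sigma_j=\psi(K)-\psi(K\cup B_j).
$$

*The first part to be found must be predictable.* Condition on $h$ and the partition. For $j>l$, let run $j$ be the run in which $S_i$ is replaced by $S'_i$ for all $i>l$ other than $j$. Suppose that $x_{B_j}$ is the first of $x_{B_{l+1}},\dots,x_{B_r}$ to be returned in the real run. By (D), it is also returned in run $j$.

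Run $j$ depends on $x$ only through $(h(x),x_K,x_{B_j})$. The law of this triple has density $2^{|B_j|-\sigma_j}$ with respect to the law in which $x_{B_j}$ is replaced by an independent uniform string. Under the latter law, the planted string is uniform on $S_j$ given $S_j$ and the whole run. It is therefore returned with probability at most

$$
(T+1)\,\mathbb E\big[1/|S_j|\big]\le(T+1)2^{-t_l|B_j|}.
$$

Here we used $\mathbb E[1/(1+\mathrm{Bin}(M-1,\theta))]\le1/(M\theta)$. Changing measure back gives

$$
\Pr\big[x_{B_j}\text{ is returned in run }j,\ \ \sigma_j\ge(1-t_l)|B_j|+\Delta\big]\le(T+1)2^{-\Delta}=o(1).
$$

Thus, with probability at least $1-c-o(1)$, some $j>l$ has $\sigma_j<(1-t_l)|B_j|+\Delta$.

*All parts are about equally predictable.* Each set $K'=K\cup B_j$ contains every coordinate independently with probability $(l+1)/r$. The difference $\psi(K'\setminus\{i\})-\psi(K'\cup\{i\})$ is the negative log-probability of one bit, so its second moment is at most $3$. The Efron–Stein inequality gives

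$$
\mathbb E\operatorname{Var}\big(\psi(K')\mid h,x\big)\le2n .
$$

The conditional mean does not depend on $j$. So with probability $1-o(1)$, all the $\sigma_j$ are within $2\Delta$ of each other and all $|B_j|\le N+\Delta$.

Combining the last two steps, $\sigma_{l+1}\le(1-t_l+\gamma)N$ with probability at least $1-c-o(1)$. Since $\sigma_{l+1}\le n$ always,

$$
\mathbb E\big[\psi(B_1\cup\dots\cup B_l)-\psi(B_1\cup\dots\cup B_{l+1})\big]\le(1-t_l+\gamma)N+(c+o(1))n .
$$

Sum over $l$. The left side telescopes to $\mathbb E\psi(\emptyset)=H(x\mid h,h(x))\ge n-m$. Hence

$$
\frac mn\ge\frac1r\sum_lt_l-\gamma-rc-o(1)>\beta(\rho)-\varepsilon,
$$

a contradiction. ∎

### A.2 Algorithms

Throughout, $\delta=n^{-2}$ and $n$ is large. We repeatedly use the following fact: if a random variable takes at most $M$ values, then its outcome has probability less than $\xi/M$ with probability at most $\xi$.

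**Lemma 1.** *Let $\nu$ be a distribution on a finite set, and let $\theta\le1/2$. Let $\mathcal G'\subseteq\mathcal G$ be random subsets such that $\mathcal G$ contains each pair of distinct elements with probability at most $\theta^2$ and each element with probability at most $\theta$. Draw $\lceil n/\theta\rceil$ independent samples from $\nu$ and keep the first one in $\mathcal G'$. If $\nu(v)\le\delta\theta$ and $\Pr[v\in\mathcal G']\ge(1-\delta)\theta$, then $v$ is kept with probability at least $(1-5\delta)\nu(v)$.*

*Proof.* Put $Y=\nu(\mathcal G)$ and $\varphi(Y)=\sum_{t=0}^{\lceil n/\theta\rceil-1}(1-Y)^t$. Given the two sets, if $v\in\mathcal G'$, then $v$ is kept with probability at least $\nu(v)\varphi(Y)$. Also

$$
\mathbb E[Y\mid v\in\mathcal G']\le\frac{\theta\nu(v)+\theta^2}{(1-\delta)\theta}\le(1+3\delta)\theta .
$$

The function $\varphi$ is convex and decreasing on $[0,1]$. By Jensen's inequality, $v$ is kept with probability at least

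$$
\nu(v)(1-\delta)\theta\cdot\frac{1-e^{-n}}{(1+3\delta)\theta}\ge(1-5\delta)\nu(v).\qquad∎
$$

The next lemma is a pointwise form of the entropy sampling lemma of Nisan and Zuckerman [15] and Vadhan [16].

**Lemma 2.** *Fix $\gamma>0$. Let $\nu$ be a distribution on $\{0,1\}^{n'}$, where $n'=\Theta(n)$. Let $y\sim\nu$, and let $I$ be an independent uniform $\kappa$-subset of the coordinates. If $\kappa\ge C_\gamma\log n$, then except with probability $n^{-3}$,*

$$
-\log\nu(y_I)\ge\kappa\Big(\frac{-\log\nu(y)}{n'}-3\gamma\Big).
$$

*Proof.* Put $c_i=-\log\nu(y_i\mid y_{<i})$. Choose $\Lambda>1$ with $\log(1+2^{-\Lambda})\le\gamma/4$. Given $y_{<i}$, the expectation of $2^{(c_i-\Lambda)_+/2}$ is at most $1+2^{-\Lambda}$. So $\sum_i(c_i-\Lambda)_+\le\gamma n'$ except with probability $2^{-\gamma n'/4}$.

Apply Hoeffding's inequality for sampling without replacement to the numbers $\min\{c_i,\Lambda\}$. Except with a further probability $e^{-2\kappa\gamma^2/\Lambda^2}$,

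$$
\sum_{i\in I}c_i\ge\kappa\Big(\frac{-\log\nu(y)}{n'}-2\gamma\Big).
$$

Finally, for fixed $I$,

$$
\mathbb E\Big[\nu(y_I)\,2^{\sum_{i\in I}c_i}\Big]\le\sum_z\nu(y_I=z)\sum_{y:\,y_I=z}\ \prod_{i\notin I}\nu(y_i\mid y_{<i})\le1 .
$$

Thus $-\log\nu(y_I)\ge\sum_{i\in I}c_i-\gamma\kappa$ except with probability $2^{-\gamma\kappa}$. ∎

Below, $\kappa=\lceil C\log n\rceil$ for the parity ensembles, with $C$ large in terms of $\gamma$. All three algorithms then run in polynomial time. Call $(\pi,x)$ *light* if

$$
p(x_{I_s}\mid x_{P_s})\le\delta2^{-m_s}\quad\text{for every block with }m_s>0 .
$$

**Proposition 1.** *If $(\pi,x)$ is light, then given $\pi$, Algorithm 1 outputs $x$ with probability at least $(1-5/n)p(x)$.*

*Proof.* The solutions of $A_sz=b_s$ form a pairwise independent set of density $2^{-m_s}$, independent of the earlier blocks. Apply Lemma 1 with $\mathcal G'=\mathcal G$ to each block with $m_s>0$. The other blocks are sampled exactly. Multiply the resulting bounds. ∎

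**Proof of Theorem 1(a).** For $s<\rho n$, put

$$
e_s=\frac{\rho n-s}{n-s},\qquad m_s=\lfloor\kappa(e_s-5\gamma)_+\rfloor .
$$

Put $m_s=0$ for the other blocks. Since $e_s$ is decreasing, $\sum_sm_s\ge(\alpha(\rho)-6\gamma)n$. Take $\gamma\le\varepsilon/6$ and delete any surplus rows.

Let $x\sim p$ and $s<\rho n$. Except with exponentially small probability, $p(x_{P_s})\ge2^{-s-\gamma(n-s)}$. In that case

$$
-\log p(x\mid x_{P_s})\ge(e_s-\gamma)(n-s).
$$

Given $P_s$, the block $I_s$ is a uniform subset of the remaining coordinates. Lemma 2 gives $-\log p(x_{I_s}\mid x_{P_s})\ge\kappa(e_s-4\gamma)$ except with probability $n^{-3}$.

Since $\gamma\kappa\ge2\log n$, the pair $(\pi,x)$ is light with probability $1-O(1/n)$. Both claims follow from Proposition 1. ∎

**Proof of Theorem 2(a).** For $k<6$, use $m=0$ and $C\ge6$. Otherwise put $r=\lfloor k/3\rfloor$ and $\gamma=1/r$. Cut the order $\pi$ into $r$ segments of length $N'$, where $N'$ is the largest multiple of $\kappa$ that is at most $n/r$. Fewer than $r\kappa$ coordinates are left over, and they receive no constraints.

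The ensemble chooses uniformly a nonincreasing sequence $\tau\in\{0,1/r,\dots,1\}^r$. There are at most $4^r$ such sequences. Each block of segment $j$ receives $\lfloor\kappa\tau_j\rfloor$ rows.

Let $x$ be uniform on $S$. Write $y_l$ for its restriction to segment $l$, and put

$$
\lambda_l=-\frac1{N'}\log p(y_l\mid y_1,\dots,y_{l-1}).
$$

Except with exponentially small probability, every $\lambda_l\le1+\gamma$, and the leftover coordinates contribute at most $r\kappa+\gamma n$ to $-\log p(x)=\log|S|$. In that case

$$
N'\sum_{l\ge2}\lambda_l\ge\log|S|-O(n/r).\tag{2}
$$

Fix a block $I_s$ in segment $j$, and fix $l>j$. Markov's inequality, applied to the ratio of the two conditional probabilities, shows that except with probability $2^{-\gamma N'}$,

$$
-\log p(y_l\mid x_{P_s})\ge N'(\lambda_l-\gamma).
$$

Given $P_s$ and the union of $I_s$ with segment $l$, the block $I_s$ is a uniform $\kappa$-subset of that union. Apply Lemma 2 to the conditional law of $x$ on the union. With probability $1-O(1/n)$, simultaneously for all such $s$ and $l$,

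$$
-\log p(x_{I_s}\mid x_{P_s})\ge\kappa(\lambda_l-5\gamma).
$$

Let $\tau_j^*$ be $(\max_{l>j}\lambda_l-6\gamma)_+$ rounded down to a multiple of $1/r$, with $\tau^*_r=0$. On the events above, $\tau^*$ is one of the ensemble's sequences, and $(\pi,x)$ is light for it. By (2), it uses at least $\log|S|-O(n/r)$ rows.

Apply Proposition 1 to each possible sequence and sum. Search succeeds with this many rows with probability at least $4^{-r}(1-O(1/n))\ge2^{-k}$. ∎

**Proof of Theorem 3(a).** Fix $\gamma\le\min\{1/4,\varepsilon/8\}$, and put

$$
D_s=\lceil\kappa(\rho n/s+6\gamma)\rceil,\qquad m_s=D_s+\lceil4\log n\rceil .
$$

Including the identity rows, the number of rows is at most

$$
\rho n+\int_{\rho n}^n\frac{\rho n}s\,ds+7\gamma n+O(\kappa)\le(\beta(\rho)+\varepsilon)n .
$$

Pad with zero rows if necessary.

Fix $x$ with $p(x)\ge2^{-\rho n}$. For $i\notin P_u$, define

$$
f_u(i)=-\log\big(\gamma+(1-2\gamma)\,p(x_i\mid x_{P_u})\big)\in[0,\log(1/\gamma)],
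$$

and let $\bar f_u$ be the mean of $f_u(i)$ over $i\notin P_u$. A candidate generated from $P_u$ equals $x_{I_s}$ with probability $2^{-\sum_{i\in I_s}f_u(i)}$.

The chain rule and the inequality $-\log(1-2\gamma)\le4\gamma$ give

$$
\sum_{u<s}f_u(\pi(u+1))\le\rho n+4\gamma s .
$$

Given the first $u$ coordinates of $\pi$, the mean of $f_u(\pi(u+1))$ is $\bar f_u$. By Azuma's inequality, except with exponentially small probability, every $s\ge\rho n$ satisfies

$$
\min_{u<s}\bar f_u\le\rho n/s+5\gamma .
$$

Given $P_u$, each later block is a uniform subset of the remaining coordinates. Hoeffding's inequality and a union bound show that, except with probability $1/n$,

$$
\sum_{i\in I_s}f_u(i)\le\kappa(\bar f_u+\gamma)\quad\text{for all blocks }I_s\text{ and all }u<s .
$$

So for each block, some $u$ generates the correct candidate with probability at least $2^{-D_s}$.

Consider a run in which every block is given the correct earlier bits. The correct candidate is missed with probability at most $e^{-n}$. There are at most $n^22^{D_s}$ candidates, and they are independent of $A_s$. Hence some wrong candidate passes the parity test with probability at most $n^{-2}$. A union bound over the blocks completes the proof. ∎

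**Proof of Theorem 5.** We compare Algorithm 3 with an ideal process that ignores the hash. At stage $j$, the ideal process draws the pilots and then one further sample from $p(\cdot\mid v_{j-1})$. If that sample is a pilot, the process stops and outputs it. Otherwise $v_j$ is its exit. After $J$ stages, it outputs a sample from $p(\cdot\mid v_J)$. The ideal output has law exactly $p$.

Each stage has at most $(n+1)M$ outcomes, counting exits and pilots. Except with probability $\delta$, the outcome therefore has conditional probability at least

$$
\frac{\delta}{(n+1)M}\ge2^{-\kappa-10\log n}\ge2^{-(1+\varepsilon)\kappa}.
$$

If this holds at every stage and the process stops at a pilot, then its output $x$ has $p(x)\ge2^{-(1+\varepsilon)m}$, so $x\notin\mathcal X$.

Call an exit $v$ *heavy* if $p(v\mid v_{j-1})>\delta\theta$. An exit is a prefix of no pilot, and the conditional probabilities of all proper extensions of $v_{j-1}$ sum to at most $n$. So a stage ends at a heavy exit with probability at most

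$$
n(1-\delta\theta)^M\le ne^{-n}.
$$

Thus, with probability at least $p(\mathcal X)-O(1/n)$, the ideal process passes through $J$ exits that are not heavy and outputs a point of $\mathcal X$.

Now consider stage $j$ of Algorithm 3, given $v_{j-1}$ and the pilots. Let $\mathcal G$ be the set of exits that are $j$-marked and have the required payload. Let $\mathcal G'$ be the set of exits that pass the whole test in step 3. The function $g_j$ has not been used before this stage. By pairwise independence, $\mathcal G$ satisfies the hypothesis of Lemma 1, and every exit $v$ has

$$
\Pr[v\in\mathcal G']\ge\theta(1-n2^{-d})\ge(1-\delta)\theta .
$$

By Lemma 1, each exit that is not heavy is chosen with at least $1-5\delta$ times its ideal probability. Over $J\le n$ stages, the total loss is a factor of at most $1-5/n$. Whenever all stages succeed, the $v_j$ are exactly the checkpoints of $\hat x$, so $h(\hat x)=b$. ∎
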